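# Who Gets What in Committed Couples: Identification Without Price Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A couple is committed if divorce needs the consent of both spouses. Freer and Surana showed that, with unrestricted preferences and the same prices in all potential matches, marital stability says nothing about how such a couple shares its resources. We show that this changes once tastes can be compared across people. Suppose that prices are common, incomes are additive, divorce settlements are allowed, and there is one public good, which is normal. Stability then imposes a single schedule for splitting the cost of that good on the whole market. A committed couple's resource shares are determined by this schedule, its tastes and its total income. Our main result is that one cross-section of incomes, commitment status and public spending point identifies the joint distribution of shares and public spending among committed couples. Tastes may be unobserved and infinite-dimensional. They must be independent of income, equally distributed among committed and non-committed individuals, and independent between committed spouses; incomes must satisfy a support condition. We also give an exact finite-data test for observed taste types, bounds that allow sorting on tastes, and a root-$n$ estimator under density conditions.

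## 1 Introduction

Surveys record what households spend, but poverty and inequality are experienced by individuals. The collective model of Chiappori (1988) provides a framework for recovering individual shares from household data. Cherchye, Demuynck, De Rock and Vermeulen (2017) showed that the marriage market helps with this task: a person who is free to leave cannot receive less than another partner would offer.

Many people are not free to leave. Freer and Surana (2025) extend the analysis to *committed* couples, who can divorce only by mutual consent. Their conclusion for the standard empirical setting, with common prices and additive incomes, is negative. Committed couples alone cannot refute the model, and every division of their private consumption is consistent with it (their Corollaries 1 and 2). Their simulations suggest that price variation across potential matches restores identification. But surveys do not record the prices that people would face in marriages they never entered.

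This paper identifies the shares of committed spouses without price variation. We work with Freer and Surana's core with transfers, under common prices and additive incomes. Preferences are smooth, and there is one public good, which is normal.

The mechanism can be seen with two committed couples who have the same tastes and the same total income. Suppose that one favors the husband and the other favors the wife. The two favored spouses are willing to pay more for the public good than their less favored counterparts. If they marry each other, and the other two do the same, the gain is enough to finance settlements that make all four better off. Thus a couple cannot choose its division independently of other couples, even when each spouse can veto divorce.

We first characterize this dependence. An allocation is stable if and only if everyone behaves as an individual consumer facing a market-wide schedule for sharing the cost of the public good (Theorem 1). We call a person's budget in this problem his or her *share*. A non-committed person's share is his or her own income. Committed spouses divide their total income so that they demand the same amount of the public good.

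Non-committed individuals therefore reveal the Engel curves along which committed spouses settle. When tastes are common within observed types, this gives an exact revealed preference test and sharp bounds (Theorem 3). Our main result, Theorem 4, allows unobserved tastes of any dimension. It requires tastes to be independent of income, equally distributed in the two groups, and independent between committed spouses. It also requires continuously distributed incomes with sufficient support. Among committed couples with total income $Y$, it gives, at every continuity point $r$,

$$
\Pr(\text{wife's share}\le r\mid Y)=\Pr\big(X^w_r\ge X^m_{Y-r}\big). \tag{1}
$$

Here $X^w_r$ is the public consumption of a random non-committed woman with own income $r$. The variable $X^m_{Y-r}$ is that of an independently drawn non-committed man with own income $Y-r$. The right-hand side is observed. The theorem also identifies the joint distribution of shares and public consumption.

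Established methods of recovering shares use price or wage variation, assignable goods, distribution factors, or data on singles (Blundell, Chiappori and Meghir, 2005; Chiappori and Ekeland, 2009; Browning, Chiappori and Lewbel, 2013). Engel-curve methods dispense with price variation by using assignable goods and restrictions on the form of demand (Lewbel and Pendakur, 2008; Dunbar, Lewbel and Pendakur, 2013). Formula (1) uses no prices, assignable goods or singles, and no functional form. Browning et al. (2024) combine stability with preferences shared within types, but under unilateral divorce.

Several ingredients come from earlier work. Lam (1988) showed that household public goods generate assortative matching. Our schedule is a hedonic or club price (Ellickson et al., 1999; Chiappori, McCann and Nesheim, 2010), and we derive it from the path potentials in Freer and Surana's linear program. Our comparison of individuals is a single-crossing argument (Milgrom and Shannon, 1994). The use of quantile demands under general heterogeneity follows Hoderlein and Mammen (2007) and Hausman and Newey (2016). The new steps are that stability puts committed and non-committed individuals on the same Engel curves, and that this identifies the division within committed couples.

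Two limits of the approach should be noted. First, we identify shares, which rank individuals with the same tastes by welfare. Private consumption is identified only up to one market-wide function of public consumption, unless it is observed for non-committed couples. Second, the assumptions on tastes are substantive. Hubner (2026) rejects equality of taste distributions between singles and couples. Our comparison is between two groups who both live in couples, and the model has a testable implication that we describe below.

Section 2 characterizes the core. Section 3 treats finite data with observed types. Section 4 contains the main theorem, its robustness and the estimator. Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Stable Marriage with Committed Couples

### 2.1 Preliminaries

**Marriage Market and Committed Couples.** Let $I$ be a finite or infinite set of couples, and let $\mathcal V\subseteq I$ be the committed ones. The superscript $g\in\{m,w\}$ denotes the husband or the wife. Individual incomes are $y_i^g>0$, and $Y_i=y_i^m+y_i^w$. The income of any actual or potential household is the sum of its members' incomes.

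**Consumption.** Prices are the same in all households. We can therefore summarize a person's private consumption by the amount $c$ spent on it. There is one public good $Q$, with price one. All quantities are strictly positive. An *allocation* gives each couple a bundle $(c_i^m,c_i^w,Q_i)$ with $c_i^m+c_i^w+Q_i=Y_i$.

**Preferences.** Each person has a utility function $u_i^g(c,Q)$ on $(0,\infty)^2$. We maintain the following assumption throughout.

**Assumption 1.** *Every utility function is continuously differentiable with positive partial derivatives. For each $Q$, the marginal rate of substitution $\mathrm{MRS}(c,Q)=u_Q/u_c$ is strictly increasing in $c$.*

This is the usual condition for the public good to be normal. We do not require concavity.

### 2.2 Core

**Blocking Coalition.** A coalition is a finite set of individuals, arranged into new couples and singles. It is *permissible* if it contains both members or neither member of each committed couple. Current spouses who both belong to the coalition may agree on a monetary transfer. The coalition *blocks* if, after transfers, its households can afford bundles that make every member weakly better off and some member strictly better off. An allocation is *stable* if no permissible coalition blocks. This is the core with transfers of Freer and Surana (2025).

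**Definition 1.** *A **schedule** is a pair of nonnegative, nondecreasing functions $L^m,L^w$ on $(0,\infty)$ with $L^m(Q)+L^w(Q)=Q$. Given a schedule, an individual's **share** is*

$$\rho_i^g=c_i^g+L^g(Q_i).$$

*The schedule **supports** the allocation if*

*(i) each $(c_i^g,Q_i)$ maximizes $u_i^g(c,Q)$ subject to $c+L^g(Q)\le\rho_i^g$, and*

*(ii) $\rho_i^g=y_i^g$ whenever $i\notin\mathcal V$.*

**Theorem 1.** *An allocation is stable if and only if some schedule supports it.*

The shares of two spouses add up to $Y_i$. They are also equivalent incomes: a committed woman with share $r$ is exactly as well off as a non-committed woman with the same tastes and own income $r$. Shares are linked to observed behavior by the next result.

**Proposition 1.** *Fix a stable allocation and a supporting schedule. If the members of sex $g$ in couples $i$ and $j$ have the same preferences, then*

$$Q_i\le Q_j\quad\Longrightarrow\quad\rho_i^g\le\rho_j^g .$$

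The comparison holds whatever the commitment status of the two couples and whatever the tastes of the two partners.

**Theorem 2.** *(i) In a stable allocation, suppose that two couples have the same total income, that their husbands have the same preferences, and that their wives do too. Then the husbands have equal shares and utilities, and so do the wives.*

*(ii) Suppose that utilities are strictly quasiconcave, with upper contour sets that are closed in $\mathbb R^2$. If all couples are committed, then every pairing of men with women has a stable allocation.*

Part (i) is income pooling: given tastes and total income, it does not matter who earns the money. It also applies across two allocations supported by the same schedule, because that schedule supports their union. The schedule itself satisfies $L^g(Q_j)=y_j^g-c_j^g$ for every non-committed couple $j$. Such couples therefore fix it wherever they consume, however small a fraction of the market they are.

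The Becker–Coase argument suggests that divorce law leaves the choice of partners to efficiency and the division to property rights (Becker, Landes and Michael, 1977). Its failure without transferable utility is known (Chiappori, Iyigun and Weiss, 2015). Theorem 2 exhibits the opposite pattern: mutual consent leaves the choice of partners free, while the market ties down each couple's division.

## 3 Revealed Preferences

### 3.1 Set-up

A data set contains finitely many couples. For each, we observe commitment status, the two incomes, public consumption $Q_i\in(0,Y_i)$, and a type for each spouse. A *division* specifies $c_i^m,c_i^w>0$ with sum $Y_i-Q_i$ for every $i$. It is *rationalizable* if it is stable for some utility functions satisfying Assumption 1, one for each sex and type.

### 3.2 Revealed Preference Conditions

**Definition 2.** *A division satisfies **share monotonicity** if there are numbers $\ell_i^g>0$ with $\ell_i^m+\ell_i^w=Q_i$ such that, for all $i,j,g$,*

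*(i) $\operatorname{sign}(\ell_i^g-\ell_j^g)=\operatorname{sign}(Q_i-Q_j)$;*

*(ii) $c_i^g+\ell_i^g=y_i^g$ if $i\notin\mathcal V$;*

*(iii) $c_i^g+\ell_i^g\le c_j^g+\ell_j^g$ if $Q_i\le Q_j$ and the two individuals have the same type.*

**Theorem 3.** *A division is rationalizable if and only if it satisfies share monotonicity. The admissible numbers $\ell_i^g$ are exactly the values $L^g(Q_i)$ of supporting schedules in such rationalizations.*

The conditions are linear in the unknowns, so sharp bounds on shares and private consumption follow by linear programming.

### 3.3 Empirical Content

**Rationalizability.** Committed couples alone can now refute the model. If two couples have the same types, $Y_1>Y_2$ and $Q_1\le Q_2$, then adding condition (iii) over the two sexes gives a contradiction.

**Identifiability.** If every person has a separate type, condition (iii) is empty and committed couples are unrestricted, as Freer and Surana found. Otherwise we have the following bounds.

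**Corollary 1.** *Fix a rationalization and an individual $(i,g)$. Let $j$ range over non-committed couples whose member of sex $g$ has the same type. Then*

$$\max\{y_j^g:Q_j\le Q_i\}\ \le\ \rho_i^g\ \le\ \min\{y_j^g:Q_j\ge Q_i\},$$

*where an empty set gives no bound. These bounds are at least as tight as the nearest incomes $y_j^g$ strictly below and strictly above $\rho_i^g$.*

*Proof.* The bounds are conditions (ii) and (iii). By the same conditions, $y_j^g<\rho_i^g$ implies $Q_j<Q_i$, and $y_j^g>\rho_i^g$ implies $Q_j>Q_i$. ∎

Thus an individual's share is point identified in the limit as non-committed incomes of the same type become dense around it.

## 4 Unobserved Heterogeneity

### 4.1 Data and Setup

We now drop observed types. A person's utility function is indexed by an unobserved taste $\theta^g$ in an arbitrary standard Borel space. A *population* is a probability distribution of commitment status, tastes, incomes and consumption, in which both statuses have positive probability. It is stable if some Borel set of couples of probability one forms a stable allocation. We observe the distribution of commitment status and $(y^m,y^w,Q)$. Everything below can be conditioned on observed covariates.

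**Assumption 2 (comparable tastes).** *For each $g$, the taste $\theta^g$ has the same distribution $\mu^g$ in both groups of couples. It is independent of $y^g$ among non-committed couples and independent of $Y$ among committed couples.*

**Assumption 3 (no sorting on tastes).** *Among committed couples, $\theta^m$ and $\theta^w$ are independent given $Y$.*

**Assumption 4 (support).** *For some $b\in(0,\infty]$, committed couples have $Y<b$, and the support of each $y^g$ among non-committed couples contains $(0,b)$. These three income distributions have no atoms.*

Non-committed couples may be sorted in any way, since Assumption 2 relates their tastes only to own income.

These assumptions are compatible with stability and rich heterogeneity. For example, take any distribution of tastes of the kind in Theorem 2(ii), common to both sexes. Let non-committed couples consist of two people with identical tastes and incomes, and let committed spouses be drawn independently. The proof of Theorem 2(ii) supplies an allocation supported by $L^m(Q)=L^w(Q)=Q/2$.

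**Quantile Engel Curves.** Let $H_r^g$ be the distribution function of $Q$ among non-committed couples with $y^g=r$. Under stability and Assumptions 2 and 4, it has a unique version that is stochastically increasing and right-continuous in $r\in(0,b)$; see Appendix A.5. Let $q^g(r,p)$ be its $p$-quantile. These curves are observed. They need not describe any individual, because individual Engel curves may cross in arbitrary ways.

**Crossing Point.** For nondecreasing functions $f^w,f^m$ and income $Y$, define

$$r^*=\inf\{r\in(0,Y):f^w(r)\ge f^m(Y-r)\},$$

with $r^*=Y$ if the set is empty. If $0<r^*<Y$, let $x^*$ be the larger of the left limits of $f^w$ at $r^*$ and of $f^m$ at $Y-r^*$. We write $\operatorname{Cross}(f^w,f^m;Y)=(r^*,x^*)$. For continuous, strictly increasing curves, this is the solution of $f^w(r)=f^m(Y-r)=x$.

### 4.2 Identification

**Theorem 4.** *Consider a stable population satisfying Assumptions 1–4, and any supporting schedule. Let $U^w,U^m$ be independent uniform variables on $(0,1)$, independent of $Y$. Among committed couples, $(Y,\rho^w,Q)$ has the same distribution as*

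$$\Big(Y,\ \operatorname{Cross}\big(q^w(\cdot,U^w),\,q^m(\cdot,U^m);\,Y\big)\Big).$$

*In particular, this distribution is point identified. For almost every $Y$, formula (1) holds at every $r\in(0,Y)$ that is not an atom of the conditional distribution of $\rho^w$.*

The proof has two steps. By Proposition 1, a committed couple is located at the crossing of its members' individual Engel curves. A cross-section does not reveal the distribution of these curves, since it shows each person at only one income. The second step shows that the crossing of two independent monotone random curves has a distribution that depends only on their one-point distributions. We may therefore replace the individual curves by quantile curves.

**Corollary 2.** *Under the assumptions of Theorem 4, the distribution of a committed wife's private consumption given $(Y,Q)$ is identified up to the shift $L^w(Q)$. If private consumption is also observed for non-committed individuals, the distribution of $(c^m,c^w,Q)$ among committed couples is point identified.*

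Theorem 4 predicts the distribution of $Q$ given $Y$ among committed couples without using their consumption data. This is a testable restriction. For regular Engel curves and schedules that leave private consumption positive, there are no others. Call a schedule *smooth* if both of its functions have continuous derivatives bounded away from zero.

**Proposition 2.** *Consider an observed distribution in which every $H_r^g$ is continuous and every $q^g(\cdot,p)$ is an increasing bijection of $(0,\infty)$ onto itself. Suppose that $(Y,Q)$ is distributed among committed couples as in Theorem 4. Let $L$ be any smooth schedule with $L^g(q^g(r,p))<r$ for all $g,r,p$. Then the observed distribution is generated by a stable population that satisfies Assumptions 1–3 and is supported by $L$.*

In particular, the shift in Corollary 2 cannot in general be removed without further information.

### 4.3 Sorting and Divorce Costs

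We next drop Assumptions 3 and 4 and allow frictions. An allocation is *$\varepsilon$-stable* if no permissible coalition blocks when each of its households must pay $\varepsilon\ge0$. This covers unobserved, pair-specific costs of at most $\varepsilon$, like the income losses measured by the stability indices of Cherchye et al. (2017).

For $\varepsilon>0$, we define shares using the approximate schedule in Lemma 1 of the Appendix. Under that schedule, nobody could attain his or her utility at a saving of more than $\varepsilon$, and non-committed shares are within $\varepsilon/2$ of own incomes. We also need a quantitative form of Assumption 1.

**Assumption 5.** *There are $M\ge0$, $\kappa>0$ and an interval $J\subseteq(0,\infty)$ containing $[Q_i-\sqrt\varepsilon,Q_i+\sqrt\varepsilon]$ for every couple, with the following properties. On $J$, each person's current indifference curve is a positive $C^2$ function $c=e_i^g(Q)$ with second derivative at most $M$. For $Q\in J$ and $c<c'$ in the range of these curves,*

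$$\mathrm{MRS}(c',Q)-\mathrm{MRS}(c,Q)\ge\kappa(c'-c).$$

Put $\eta=(6+2M)(\varepsilon+\sqrt\varepsilon/\kappa)$ if $\varepsilon>0$, and $\eta=0$ if $\varepsilon=0$.

**Proposition 3.** *Consider an $\varepsilon$-stable population satisfying Assumptions 1 and 2, and Assumption 5 if $\varepsilon>0$. Draw a non-committed woman's income $r$, a non-committed man's income $s$ and a committed couple's income $Y$ independently. For almost every such triple there is a number $\pi$ such that, among committed couples,*

$$\Pr\big(\rho^w<\min\{r,Y-s\}-\eta\mid Y\big)\le\pi\le\Pr\big(\rho^w\le\max\{r,Y-s\}+\eta\mid Y\big) \tag{2}$$

*and*

$$\sup_x\,[H_s^m(x)-H_r^w(x)]\ \le\ \pi\ \le\ 1-\sup_x\,[H_r^w(x)-H_s^m(x)]. \tag{3}$$

*If Assumption 3 also holds, we can take $\pi=\pi(r,s)$, the probability that a draw from $H_r^w$ exceeds an independent draw from $H_s^m$.*

Taking $s$ close to $Y-r$ bounds the distribution of shares under arbitrary sorting on tastes. The bounds (3) are those of Makarov (1982), and we do not claim that they are sharp here. Under Assumption 3, divorce costs displace formula (1) horizontally by at most $\eta$, which is of order $\sqrt\varepsilon$.

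### 4.4 Estimation Procedure

Let $G(t)=\Pr(\rho^w\le tY)$ among committed couples. Sample $n$ committed couples, $n$ non-committed women and $n$ non-committed men, all independently. For each committed couple $i$, find the sampled woman whose income is nearest to $tY_i$ and the sampled man whose income is nearest to $(1-t)Y_i$. Let $\widehat G(t)$ be the fraction of couples $i$ for which that woman's public consumption exceeds that man's. This is a matching estimator in the sense of Abadie and Imbens (2006), and it needs no bandwidth.

**Theorem 5.** *Suppose that the hypotheses of Proposition 3 and Assumption 3 hold, and fix $\tau\in(0,1/2)$. Suppose that committed couples' income has a bounded density on $[\underline Y,\overline Y]\subset(0,\infty)$. Suppose also that non-committed individual incomes have densities bounded away from zero on $[\tau\underline Y,\overline Y]$. Then*

$$\mathbb E\int_\tau^{1-\tau}|\widehat G(t)-G(t)|\,dt\ \le\ \frac{K}{\sqrt n}+\frac{2\eta}{\underline Y},$$

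*where $K$ depends only on $\tau$, $\underline Y$, $\overline Y$ and the density bounds.*

Under exact stability the second term vanishes. The rate then holds without any restriction on the dimension of tastes or the smoothness of Engel curves.

## 5 Conclusion

With common prices, additive incomes, divorce settlements and one normal public good, committed spouses face the same cost-sharing schedule as everyone else. They divide their income so as to agree on the public good. When tastes are comparable across groups and unsorted within committed couples, and incomes have sufficient support, non-committed individuals reveal the distribution of that division.

We have not taken the method to data. Identification with several public goods, or with large match-specific gains from marriage, remains open.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Define

$$e_i^g(Q)=\inf\{c>0:u_i^g(c,Q)\ge u_i^g(c_i^g,Q_i)\}\in[0,\infty].$$

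This function is nonincreasing, and $e_i^g(Q_i)=c_i^g$. A bundle $(c,Q)$ is strictly preferred to the current one exactly when $c>e_i^g(Q)$. Near $Q_i$, the function is differentiable with slope $-\mathrm{MRS}$.

**Lemma 1.** *If an allocation is $\varepsilon$-stable, there are nondecreasing functions $L^m,L^w\ge-\varepsilon/2$ with sum $Q$ such that the numbers $\rho_i^g=c_i^g+L^g(Q_i)$ satisfy*

$$e_i^g(Q)+L^g(Q)\ge\rho_i^g-\varepsilon\qquad\text{for all } i,g,Q, \tag{4}$$

*and $|\rho_i^g-y_i^g|\le\varepsilon/2$ for $i\notin\mathcal V$.*

*Proof.* To represent being single, add a fictitious non-committed couple $0$ with $e_0^g=0$ and $y_0^g=0$. Define the finite numbers

$$a_{ij}=\inf_{Q>0}\{e_i^m(Q)+e_j^w(Q)+Q\}+\varepsilon-y_i^m-y_j^w .$$

If husband $i$ and wife $j$ receive net transfers above $a_{ij}$, their new household can pay $\varepsilon$ and make its members strictly better off.

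Consider a sequence $i_0,\dots,i_k$, with $k\ge1$, of either of two kinds:

- a cycle, in which $i_0=i_k$ and $i_1,\dots,i_k$ are distinct committed couples;
- a path, in which $i_0$ and $i_k$ are non-committed, possibly equal, and $i_1,\dots,i_{k-1}$ are distinct committed couples.

Matching husband $i_{l-1}$ with wife $i_l$ for each $l$ gives a permissible coalition. Transfers within couples $i_1,\dots,i_{k-1}$ can give its $k$ households any net receipts that sum to zero. Hence $\varepsilon$-stability implies $\sum_l a_{i_{l-1}i_l}\ge0$. For the trivial path $(0,0)$, this holds because $a_{00}=\varepsilon$.

Set $z_i=0$ for non-committed $i$. For committed $i$, let $z_i$ be the infimum of total weight over finite walks from $i$ that end at the first non-committed couple they reach. We claim that

$$z_i\le a_{ij}+z_j\qquad\text{for all } i,j.$$

For committed $i$, this follows from the definition. For non-committed $i$, it follows because a walk with non-committed ends and committed interior decomposes into one path and some cycles. In particular, $-a_{0i}\le z_i\le a_{i0}$, so $z_i$ is finite.

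Put $x_i^m=y_i^m+z_i$ and $x_i^w=y_i^w-z_i$. The claim gives

$$e_i^m(Q)+e_j^w(Q)+Q+\varepsilon\ge x_i^m+x_j^w\qquad\text{for all } i,j,Q.$$

Let $B^g(Q)=\sup_i\{x_i^g-e_i^g(Q)\}-\varepsilon/2$, where the supremum includes $i=0$. These functions are nondecreasing, are at least $-\varepsilon/2$, and satisfy $B^m(Q)+B^w(Q)\le Q$. Define

$$L^m(Q)=\sup_{h\ge0}\{B^m(Q+h)-h\},\qquad L^w(Q)=Q-L^m(Q)=\inf_{Q'\ge Q}\{Q'-B^m(Q')\}.$$

The two expressions show that both functions are nondecreasing and that $L^g\ge B^g$. Thus $e_i^g+L^g\ge x_i^g-\varepsilon/2$.

At $Q_i$, this reads $\rho_i^g\ge x_i^g-\varepsilon/2$. Both $\rho_i^m+\rho_i^w$ and $x_i^m+x_i^w$ equal $Y_i$, so $|\rho_i^g-x_i^g|\le\varepsilon/2$. Both conclusions follow. ∎

**Necessity.** Apply Lemma 1 with $\varepsilon=0$. A strictly preferred bundle has $c>e_i^g(Q)$, so by (4) it costs more than $\rho_i^g$. Hence the schedule supports the allocation.

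**Sufficiency.** Under a supporting schedule, a strictly preferred bundle costs more than $\rho_i^g$. A weakly preferred bundle costs at least $\rho_i^g$, since otherwise $c$ could be increased. In particular, every supporting schedule satisfies (4) with $\varepsilon=0$.

A household's spending is at least the sum of its members' costs $c+L^g(Q)$, because $L^m(Q)+L^w(Q)=Q$ and $L^g(Q)\le Q$. A blocking coalition would therefore spend more than the sum of its shares. In a permissible coalition, that sum equals total income, and transfers cancel. So no permissible coalition blocks. ∎

### A.2 Proof of Proposition 1

Suppress $g$, and suppose that $Q_i\le Q_j$ and $d=\rho_i-\rho_j>0$.

**Case 1: $Q_i<Q_j$.** Let $c=\rho_j-L(Q_i)$. Then $c\ge c_j>0$ and $c_i=c+d$. Optimality for $j$ gives $u(c,Q_i)\le u(c_j,Q_j)$. We show that

$$u(c+d,Q_i)<u(c_j+d,Q_j).$$

This contradicts optimality for $i$, because the second bundle costs $\rho_i$.

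The inequality is immediate if $c=c_j$. If $c>c_j$, there is $Q^*\in(Q_i,Q_j]$ with $u(c_j,Q^*)=u(c,Q_i)$. Let $\gamma$ be the indifference curve joining these two bundles. On $[Q_i,Q^*]$,

$$\frac{d}{dQ}u(\gamma(Q)+d,Q)=u_c\cdot\big[\mathrm{MRS}(\gamma(Q)+d,Q)-\mathrm{MRS}(\gamma(Q),Q)\big]>0.$$

Hence $u(c+d,Q_i)<u(c_j+d,Q^*)\le u(c_j+d,Q_j)$.

**Case 2: $Q_i=Q_j$.** By symmetry, take $g=m$. For $k\in\{i,j\}$, inequality (4) shows that $e_k^m(Q)+e_j^w(Q)+Q$ is minimized at $Q_j$. Therefore

$$\mathrm{MRS}_k^m(c_k^m,Q_j)+\mathrm{MRS}_j^w(c_j^w,Q_j)=1. \tag{5}$$

The two men thus have equal marginal rates of substitution. Assumption 1 gives $c_i=c_j$, so $d=0$, a contradiction. ∎

### A.3 Proof of Theorem 2

(i) Suppose that $\rho_i^w>\rho_j^w$. Equal total incomes imply $\rho_i^m<\rho_j^m$. By Proposition 1, the first inequality gives $Q_i>Q_j$ and the second gives $Q_i<Q_j$. So shares are equal. Equal shares give equal budget sets, and hence equal utilities.

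(ii) Take $L^m(Q)=L^w(Q)=Q/2$. Under the stated conditions, each person's demand $d_i^g(r)$ for the public good at budget $r$ exists, is unique and continuous, and lies in $(0,2r)$. The function $d_i^w(r)-d_i^m(Y_i-r)$ is negative near $r=0$ and positive near $r=Y_i$. At a zero, the two demanded bundles form an allocation for couple $i$. The schedule supports these allocations, so Theorem 1 applies. ∎

### A.4 Proof of Theorem 3

We first construct preferences with a prescribed inverse Engel curve.

**Lemma 2.** *Let $L$ be one function of a smooth schedule, and let $R:(0,\infty)\to\mathbb R$ be continuous and nondecreasing. There is a utility function satisfying Assumption 1 for which $(R(Q)-L(Q),Q)$ is optimal at budget $R(Q)$ whenever $R(Q)>L(Q)$.*

*Proof.* Choose $\delta\in(0,1/2]$ with $L'\ge\delta$. Let $\phi(x)=x^2/(1+x^2)$ for $x>0$, and $\phi(x)=0$ otherwise. Define

$$D(Q,v)=\int_0^Q\phi(R(x)-v)e^{-x}\,dx+\int_Q^\infty\phi(v-R(x))e^{-x}\,dx .$$

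Then $D$ is $C^1$ and nonnegative, $D(Q,R(Q))=0$, and $|D_v|\le1$. Moreover,

$$D_Q=e^{-Q}\big[\phi(R(Q)-v)-\phi(v-R(Q))\big]$$

lies in $(-1,1)$ and is strictly decreasing in $v$.

Let $u(c,Q)$ be the unique $v$ solving $c+L(Q)=v+\delta D(Q,v)$. By the implicit function theorem, $u$ is $C^1$, with

$$u_c=\frac1{1+\delta D_v}>0,\qquad \mathrm{MRS}=L'(Q)-\delta D_Q(Q,u)>0.$$

The last expression is strictly increasing in $u$, and therefore in $c$. Finally, $u(c,Q)\le c+L(Q)$ everywhere, with equality when $c+L(Q)=R(Q)$. This proves optimality. ∎

**Necessity.** Take a supporting schedule and set $\ell_i^g=L^g(Q_i)$. Conditions (ii) and (iii) follow from Definition 1 and Proposition 1. If $Q_i<Q_j$ but $\ell_i^g=\ell_j^g$, individual $(i,g)$ could obtain more of the public good for free. This proves (i).

For positivity, suppose that $\ell_i^m=0$. Then $L^w(Q)=Q$ for $Q\le Q_i$, so the wife's optimality requires $\mathrm{MRS}_i^w\ge1$. This contradicts (5), applied to couple $i$ alone. The argument for $\ell_i^w$ is symmetric.

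**Sufficiency.** Order the distinct points $(0,0)$ and $(Q_i,\ell_i^m)$ by their first coordinate. By (i) and positivity, all consecutive slopes lie in $(0,1)$. Hence there is a smooth schedule with $L^g(Q_i)=\ell_i^g$.

By (iii), the points $(Q_i,c_i^g+\ell_i^g)$ for each sex and type lie on the graph of a continuous nondecreasing function. Lemma 2 supplies a utility function for that sex and type. By (ii), the schedule supports the allocation, and Theorem 1 gives stability. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

**Lemma 3.** *Fix $Y$, and let $f^w,f^m$ be independent random nondecreasing real functions on $(0,Y)$. The distribution of $\operatorname{Cross}(f^w,f^m;Y)$, restricted to the event $0<r^*<Y$, is determined by the one-point distributions of $f^w(r)$ and $f^m(r)$ for $r\in(0,Y)$.*

*Proof.* Take a grid $0<r_0<\dots<r_N<Y$ that avoids the countably many atoms of $r^*$. When comparing two pairs of random curves, avoid the atoms of both. Write $f_k=f^w(r_k)$ and $h_k=f^m(Y-r_k)$. For a bounded continuous function $\psi$, let

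$$
\begin{aligned}
S=\sum_{k=1}^N\Big(&\psi(r_k,f_{k-1})\big[\mathbf 1\{f_{k-1}\ge h_k\}-\mathbf 1\{f_{k-1}\ge h_{k-1}\}\big]\\
&+\psi(r_k,h_k)\big[\mathbf 1\{f_k\ge h_k\}-\mathbf 1\{f_{k-1}\ge h_k\}\big]\Big).
\end{aligned}
$$

After the brackets are expanded, each term involves just one value of $f^w$ and one value of $f^m$. By independence, $\mathbb E S$ is determined by the one-point distributions.

The sequence

$$\mathbf 1\{f_0\ge h_0\},\ \mathbf 1\{f_0\ge h_1\},\ \mathbf 1\{f_1\ge h_1\},\ \mathbf 1\{f_1\ge h_2\},\ \dots$$

is nondecreasing, so at most one bracket is nonzero. If $r^*<r_0$ or $r^*>r_N$, then $S=0$. If $r_{k-1}<r^*<r_k$, the switch occurs in the $k$th summand, and

$$S=\psi\big(r_k,\max\{f_{k-1},h_k\}\big).$$

Let all gaps of the grid, including the two end gaps, tend to zero. Then $S\to\psi(r^*,x^*)\mathbf 1\{0<r^*<Y\}$ almost surely. Bounded convergence completes the proof. ∎

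**Twins.** A *twin* with income $r$ of a person with sex $g$ and taste $\theta$ is a draw from the conditional distribution of non-committed couples given $(y^g,\theta^g)=(r,\theta)$. By Assumption 2, the conditioning variables have a product distribution. Fubini's theorem therefore gives a set $A^g$ of incomes, of probability one, such that for every $r\in A^g$:

- for $\mu^g$-almost every $\theta$, the twin almost surely belongs to the stable set of couples and has the specified income and taste;
- if $\theta$ is drawn from $\mu^g$, the twin's public consumption has distribution $H_r^g$.

Draw two twins with the same random taste and incomes $r<r'$ in $A^g$. Their shares are their incomes, so by Proposition 1 the second consumes more of the public good. Thus $H_r^g$ is stochastically increasing on $A^g$.

By Assumption 4, $A^g$ is dense in $(0,b)$. Define $H_r^g$ for all $r\in(0,b)$ by taking limits from the right. On $A^g$, this changes it only at discontinuities of the monotone function $r\mapsto\int\arctan x\,dH_r^g(x)$. These are countable and so have probability zero. We obtain the version used in the text, which is unique by right-continuity.

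**Proof of Theorem 4.** Choose countable sets $A_0^g\subseteq A^g\cap(0,b)$ that are dense in $(0,b)$. Draw a committed couple. For each $g$ and $r\in A_0^g$, draw a twin of spouse $g$, independently given the couple. Let $T^g(r)$ be the twin's public consumption.

By Proposition 1, almost surely $T^g$ is increasing, $T^g(r)<Q$ for $r<\rho^g$, and $T^g(r)>Q$ for $r>\rho^g$. Define

$$f^g(r)=\inf\{T^g(r'):r'\in A_0^g,\ r'>r\},\qquad r\in(0,b).$$

This function is nondecreasing and right-continuous, and $f^g(r)$ has distribution $H_r^g$. It satisfies

$$f^g(r)<Q\ \text{ for } r<\rho^g,\qquad f^g(r)\ge Q\ \text{ for } r\ge\rho^g. \tag{6}$$

By Assumptions 2 and 3, the variables $\theta^w,\theta^m,Y$ are mutually independent. Hence so are $f^w,f^m,Y$.

Since $\rho^w+\rho^m=Y$, inequalities (6) give $f^w(r)<f^m(Y-r)$ for $r<\rho^w$, and the reverse inequality for $r>\rho^w$. Thus $r^*=\rho^w\in(0,Y)$.

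They also give $f^g(\rho^g-)\le Q\le f^g(\rho^g)$ for both $g$. Therefore $x^*=Q$ unless both curves jump at the respective shares. In that event, $Y$ is the sum of a jump point of $f^w$ and a jump point of $f^m$. Given the curves, there are only countably many such sums. Since $Y$ is atomless and independent of the curves, the event has probability zero. We conclude that

$$(\rho^w,Q)=\operatorname{Cross}(f^w,f^m;Y)\qquad\text{almost surely.}$$

The curves $q^w(\cdot,U^w)$ and $q^m(\cdot,U^m)$ are independent and nondecreasing. They have the same one-point distributions as $f^w$ and $f^m$. Applying Lemma 3 conditionally on $Y$ proves the first assertion. Formula (1) follows from

$$\{r^*<r\}\subseteq\{f^w(r)\ge f^m(Y-r)\}\subseteq\{r^*\le r\}.\qquad ∎$$

**Proof of Corollary 2.** The first assertion follows from $c^w=\rho^w-L^w(Q)$. For the second, non-committed couples reveal $L^w(Q)=y^w-c^w$. Every schedule is 1-Lipschitz, so this determines $L^w$ on the closed support of their public consumption.

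We may choose $A^g$ so that twins consume in that support almost surely. In the preceding proof, at least one $f^g$ is continuous at $\rho^g$. The committed couple's $Q$ is therefore a limit of values $T^g(r)$, and so it also belongs to that support. ∎

### A.6 Proof of Proposition 2

Let the taste space be $(0,1)$. For each $g$ and $p$, apply Lemma 2 to $L^g$ and the inverse of $q^g(\cdot,p)$. A person with taste $p$ and share $r$ then finds $q^g(r,p)$ optimal and has positive private consumption.

For a non-committed couple, set $\theta^g=H^g_{y^g}(Q)$ and $\rho^g=y^g$. The taste $\theta^g$ is uniform and independent of $y^g$, and $Q=q^g(y^g,\theta^g)$ almost surely.

For a committed couple, draw $Y$ from its observed distribution and draw two independent uniform tastes. Let $(\rho^w,Q)$ be the crossing of the corresponding curves, and put $\rho^m=Y-\rho^w$. The crossing is interior because both curves increase continuously from zero. By hypothesis, $(Y,Q)$ has its observed distribution. Draw $(y^m,y^w)$ from its observed conditional distribution given $(Y,Q)$.

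In both groups, set $c^g=\rho^g-L^g(Q)$. Assumptions 1–3 hold and $L$ supports the allocation. Theorem 1 gives stability. ∎

### A.7 Proof of Proposition 3

**Lemma 4.** *Consider an $\varepsilon$-stable allocation with $\varepsilon>0$ that satisfies Assumption 5, with shares from Lemma 1. For two people with the same sex and preferences, $Q_i\le Q_j$ implies*

$$\rho_i-\rho_j\le(5+2M)(\varepsilon+\sqrt\varepsilon/\kappa).$$

*Proof.* Let $d=\rho_i-\rho_j$ and $h=\sqrt\varepsilon$. We may assume that $d>\varepsilon$. Put $\Delta=e_i-e_j$. By (4),

$$\Delta(Q_j)\ge d-\varepsilon>0,\qquad\Delta(Q_i)\le d+\varepsilon.$$

Thus $i$ is on a higher indifference curve, and $\Delta>0$ throughout $J$. Assumption 5 gives $\Delta'\le-\kappa\Delta$, so

$$\Delta(Q_j+h)\le \exp(-\kappa h)(d+\varepsilon).$$

Let $E(Q)=e_j^m(Q)+e_j^w(Q)+Q$. We have $E(Q_j)=Y_j$, $E\ge Y_j-2\varepsilon$ by (4), and $E''\le2M$. Hence

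$$E(Q_j+h)\le2E(Q_j)-E(Q_j-h)+2Mh^2\le Y_j+(2+2M)\varepsilon.$$

Subtracting (4) for the spouse of $j$ gives $e_j(Q_j+h)+L(Q_j+h)\le\rho_j+(3+2M)\varepsilon$. Now apply (4) to $i$ at $Q_j+h$:

$$\rho_i-\varepsilon\le\rho_j+(3+2M)\varepsilon+\exp(-\kappa h)(d+\varepsilon).$$

Therefore $(1-\exp(-\kappa h))\,d\le(5+2M)\varepsilon$. The result follows from $1/(1-\exp(-x))\le1+1/x$. ∎

**Proof of Proposition 3.** The construction of twins uses only Assumption 2. Draw a committed couple and, independently given the couple, twins of the wife and husband with incomes $r\in A^w$ and $s\in A^m$. Let $X^w,X^m$ be their public consumption. Their shares are within $\varepsilon/2$ of $r$ and $s$.

Apply Proposition 1 if $\varepsilon=0$ and Lemma 4 otherwise. Almost surely,

$$
\begin{aligned}
\rho^w<\min\{r,Y-s\}-\eta&\ \Longrightarrow\ X^w>Q>X^m,\\
\rho^w>\max\{r,Y-s\}+\eta&\ \Longrightarrow\ X^w<Q<X^m.
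\end{aligned}
$$

This proves (2) with $\pi=\Pr(X^w>X^m\mid Y)$.

Given $Y$, the two variables have distributions $H_r^w$ and $H_s^m$. The event $\{X^m\le x<X^w\}$ has probability at least $H_s^m(x)-H_r^w(x)$. This bound and its symmetric counterpart give (3). Under Assumption 3 the two variables are independent given $Y$, so $\pi=\pi(r,s)$. ∎

### A.8 Proof of Theorem 5

Let $\overline f$ be an upper bound for the density of $Y$. Let $\underline f>0$ be a lower bound for the two non-committed income densities on $[\tau\underline Y,\overline Y]$. For fixed $t$, write $r_i,s_i$ for the incomes of the woman and man matched to couple $i$. Define

$$\overline G(t)=\frac1n\sum_i\pi(r_i,s_i),\qquad G_n(t)=\frac1n\sum_i\Pr(\rho^w\le tY\mid Y=Y_i).$$

The function $\overline G$ is the expectation of $\widehat G$ given all $3n$ sampled incomes. We bound the three successive differences.

First, $G_n(t)$ is an average of independent variables in $[0,1]$ with mean $G(t)$. Hence $\mathbb E|G_n(t)-G(t)|\le n^{-1/2}$.

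Second, given the incomes, two summands of $\widehat G(t)$ are independent unless they use the same woman or the same man. Couples $1$ and $2$ can use the same woman only if at most one sampled woman's income lies strictly between $tY_1$ and $tY_2$. Given $Y_1,Y_2$, the number $N$ of such incomes is binomial with success probability $p\ge\underline f\tau|Y_1-Y_2|$. Thus

$$\Pr(N\le1\mid Y_1,Y_2)\le2\,\mathbb E[2^{-N}\mid Y_1,Y_2]\le2\exp(-np/2).$$

Integrating over $Y_2$ bounds the probability of a common woman by $8\overline f/(n\underline f\tau)$. The same bound holds for men. Therefore

$$\mathbb E\big(\widehat G(t)-\overline G(t)\big)^2\le\frac1n\Big(1+\frac{16\overline f}{\underline f\tau}\Big).$$

Third, put $\delta=n^{-1/2}$ and divide $[\tau\underline Y,\overline Y]$ into $O(\sqrt n)$ equal intervals of length at most $\delta$. By a union bound, each contains a sampled income of each sex, except with probability $O(\sqrt n\exp(-k\sqrt n))$ for some $k>0$.

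Outside that exceptional event, both $r_i$ and $Y_i-s_i$ are within $\delta$ of $tY_i$, for all $i$ and all $t\in[\tau,1-\tau]$. Inequality (2) holds almost surely for all $n^3$ triples of sampled incomes. Hence

$$\big|\pi(r_i,s_i)-\Pr(\rho^w\le tY\mid Y=Y_i)\big|\le\Pr\big(|\rho^w-tY|\le\delta+\eta\mid Y=Y_i\big).$$

The integral of the right-hand side over $t$ is at most $2(\delta+\eta)/\underline Y$. On the exceptional event, $|\overline G-G_n|\le1$. Adding the three bounds proves the theorem. ∎
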